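# Integrated convergence rates of the kernel density estimator for negatively associated random variables with polynomial covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the observations be strictly stationary and negatively associated, with a bounded density and covariances $O(j^{-a})$ at lag $j$. For all $a>0$ and $1\le p<\infty$, we find the exponent of the minimax $L^p$ risk on a compact interval, for densities of $L^p$ smoothness $\beta>1/p$. A kernel estimator attains it. Up to factors $n^{o(1)}$, the minimax mean integrated squared error is $n^{-2\beta/(2\beta+d)}$, where $d=2$ for $a\le 3/2$, $d=3/a$ for $3/2\le a\le3$, and $d=1$ for $a\ge3$. In $L^p$, the exponent of independent samples holds if and only if $a\ge\max\{3,\,4p/(p+2),\,1+p/4\}$. The proof uses a repeated block decomposition to measure the set where the estimator has a large variance. The examples of the last section give the matching lower bounds.

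*AMS Subject Classification:* 62G07; 62G20; 60E15

*Keywords:* Covariance decay; Integrated risk; Kernel estimation; Minimax rate; Negative association.

## 1. Introduction

For independent observations, a density of smoothness $\beta$ can be estimated with squared $L^p$ error of order $n^{-2\beta/(2\beta+1)}$, and no faster; see Bretagnolle and Huber [2]. Viennet [14] and Dedecker and Merlevède [3] extended this rate to dependent samples. Their conditions concern conditional distributions of the sequence, and they become stronger as $p$ grows.

Under negative association, due to Alam and Saxena [1] and Joag-Dev and Proschan [9], conditions are usually placed on the covariances alone. Following the treatment of positive association by Henriques and Oliveira [5], Jabbari Nooghabi [7] studied exponential bounds for the kernel estimator. The polynomial example in [7] has covariances of order $j^{-a}$ with $a>3$, and its conditions force the bandwidth $h$ to satisfy $h\log n\to\infty$. For smaller bandwidths there are two standard variance bounds. Splitting the kernel into monotone parts gives $1/(nh^2)$, the order behind uniform rates such as those of Shi et al. [12]. The inequality of Sadikova [11] gives $1/(nh^{1+3/a})$ when $a>3$. Neither reaches the independent order $1/(nh)$ for any $a$.

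We ask how fast the covariances must decay for the integrated error to behave as under independence, and what the best rate is when they decay more slowly. We have not found this question in the literature. Put

$$
d(a,p)=\begin{cases}
2, & 0<a\le 3/2,\\[2pt]
\max\left\{\dfrac3a,\ 2-\dfrac{4a-6}{p}\right\}, & 3/2\le a\le 2,\\[8pt]
\max\left\{1,\ \dfrac3a,\ \dfrac4a-\dfrac2p,\ 1+\dfrac1{2a-2}-\dfrac2p\right\}, & a\ge2 .
\end{cases}\tag{1.1}
$$

For stationary negatively associated sequences with covariances $O(j^{-a})$ and a bounded density of $L^p$ smoothness $\beta>1/p$, we prove that the minimax squared $L^p$ risk on a compact interval is $n^{-2\beta/(2\beta+d(a,p))+o(1)}$. Nothing is assumed about joint densities. We do not determine the factor $n^{o(1)}$.

Section 2 gives the assumptions and a one-sided covariance inequality. Section 3 reduces variances and deviations to clusters of observations, and bounds these clusters. The main theorems are in Section 4. Section 5 constructs the sequences on which the lower bounds rest.

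## 2. Definitions, assumptions and some lemmas

**Definition 2.1.** A sequence $\{X_i\}$ is negatively associated (NA) if $Cov(F,F')\le0$ whenever $F$ and $F'$ are bounded, coordinatewise nondecreasing functions of disjoint finite sets of its terms.

**Definition 2.2.** The kernel estimator with bandwidth $h$ is
$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

We use the following assumptions.

**A1.** $\{X_i\}$ is strictly stationary, square integrable and NA, with marginal density $f\le L$.

**A2.** $|Cov(X_1,X_{1+j})|\le Bj^{-a}$ for all $j\ge1$.

**A3.** $K$ is infinitely differentiable, vanishes outside $[-1,1]$ and has integral 1. It may take negative values.

We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$. Other compact intervals follow by rescaling.

**Definition 2.3.** Let $l$ be the largest integer less than $\beta$. The class $\mathcal P$ consists of the sequences that satisfy **A1**, **A2** and
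$$\|f^{(l)}(\cdot+u)-f^{(l)}\|_{L^p(\mathbb R)}\le L|u|^{\beta-l},\qquad u\in\mathbb R .$$
The minimax risk is $\mathcal R_n=\inf_{T}\sup_{\mathcal P}E\|T-f\|_p^2$, where $T$ runs over all estimators based on $X_1,\dots,X_n$.

We write $P\preceq Q$ if, for every $\varepsilon>0$, we have $P\le n^\varepsilon Q$ for all $n\ge n_0(\varepsilon,a,B,L,K,p,\beta)$. In Sections 3 and 4, $\varepsilon\in(0,1)$ is arbitrary but fixed, $n$ is large, and
$$A=n^{\varepsilon}.$$
Constants $C$ may depend on $\varepsilon$, while exponents $c$ depend only on $a$. Thus a bound $P\le CA^cQ$ for every $\varepsilon$ gives $P\preceq Q$.

The symbol $|\cdot|$ also denotes cardinality or Lebesgue measure. A block is a finite set of consecutive indices. For a finite index set $J$, put
$$N_J(I)=\#\{i\in J:X_i\in I\},\qquad S_J(g)=\sum_{i\in J}\big(g(X_i)-Eg(X_i)\big).$$
The subscript $m$ stands for $J=\{1,\dots,m\}$.

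Let $I_{x,\ell}=[x-\ell,x+\ell]$, and let $\mathcal B(x,\ell)$ be the set of $(1/\ell)$-Lipschitz functions that vanish outside $I_{x,\ell}$. The local variance is
$$v(x,\ell)=\sup_{m\ge1}\ \sup_{g\in\mathcal B(x,\ell)}\ \frac1m Var\,S_m(g).$$

**Remark 1.** Let $a>1$ and $H_j(u,u')=-Cov(1\{X_i>u\},1\{X_{i+j}>u'\})\ge0$ for $j\neq0$. Let $\nu_m$ be the symmetric measure on $\mathbb R^2$ with density $\sum_{|j|\ge m}H_j$. Hoeffding's covariance identity and **A2** give
$$\nu_m(\mathbb R^2)\le Cm^{1-a},\qquad \int\nu_m(I_{x,\ell}\times I_{x,\ell})\,dx\le C\ell m^{1-a}.\tag{2.1}$$
Suppose that $g_1,g_2$ are Lipschitz, with $|g_1'|\le 1_Q/w_1$ and $|g_2'|\le1_D/w_2$ for intervals $Q,D$. If $J$ and $J'$ are at distance at least $m$, the same identity gives
$$|Cov(S_J(g_1),S_{J'}(g_2))|\le \min(|J|,|J'|)\,\frac{\nu_m(Q\times D)}{w_1w_2}.\tag{2.2}$$

**Lemma 2.1.** Assume **A1**. If $g$ has compact support and total variation at most 2, then
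$$Var\,S_m(g)\le m,\qquad P(|S_m(g)|\ge t)\le4e^{-t^2/2m}.$$
In particular, $v(x,\ell)\le1$.

**Proof.** Write $g$ as a difference of two nondecreasing functions with values in $[0,1]$. For each of them, the variance and the Laplace transform of the sum are at most their values under independence. Hoeffding's bound therefore applies to each part. □

The next lemma is a one-sided variant of an inequality of Newman [10]. Its advantage is that $Cov(U,U')$ does not appear in the bound.

**Lemma 2.2.** Let $F,U,V$ and $F',U',V'$ be bounded functions of two disjoint finite sets of terms of an NA sequence. Suppose that $U-F$, $F+V$ and $V$ are nondecreasing, and likewise for the primed functions. Then
$$Cov(F,F')\le-Cov(U,V')-Cov(V,U')-Cov(V,V').$$

**Proof.** Add the inequalities $Cov(F+V,F'+V')\le0$, $Cov(U-F,V')\le0$ and $Cov(V,U'-F')\le0$. □

**Lemma 2.3** (Fuk and Nagaev [4]). Let $\xi_j$ be independent and centered, with $\sum E\xi_j^2\le V$. For $t>0$ and $k\ge1$,
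$$P\Big(\Big|\sum\xi_j\Big|>t\Big)\le\sum P(|\xi_j|>t/k)+2(ekV/t^2)^k .$$

## 3. Some preliminary results

In this section **A1** and **A2** hold with $a>3/2$. The first two lemmas use odd and even blocks, as in [5] and [7].

**Lemma 3.1.** For $m\ge1$ and $I=I_{x,\ell}$,
$$v(x,\ell)\le 4m^{-1}EN_m(I)^2+2\ell^{-2}\nu_m(I\times I).$$

**Proof.** Let $g\in\mathcal B(x,\ell)$, so that $|g|\le1_I$. Cut $\{1,\dots,k\}$ into blocks $J$ of length $m$, the last possibly shorter. Separating odd from even blocks and using (2.2), we get
$$Var\,S_k(g)\le2\sum_JEN_J(I)^2+2k\ell^{-2}\nu_m(I\times I).$$
Counts are nonnegative, so $EN_m(I)^2\ge\lfloor m/|J|\rfloor EN_J(I)^2$. Hence $EN_J(I)^2\le2|J|m^{-1}EN_m(I)^2$. □

**Lemma 3.2.** Let $g\in\mathcal B(x,\ell)$, $I=I_{x,\ell}$, $m,k\ge1$ and $m'=\min(m,n)$. If $t\ge16kLm\ell$, then
$$P(|S_n(g)|>t)\le C_k\left[\frac n{m'}P\Big(N_{m'}(I)>\frac t{8k}\Big)+\Big(\frac{nv(x,\ell)}{t^2}\Big)^k+\frac{n\,\nu_m(I\times I)}{\ell^2t^2}\right].$$

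**Proof.** Cut $\{1,\dots,n\}$ into blocks as above. Let $\Sigma$ be the sum of the $S_J(g)$ over the blocks of one parity, and let $\Sigma^*$ be the sum of independent copies of these terms.

Let $\bar g$ have derivative $1_I/\ell$. For any index set $J$, Lemma 2.2 applies with $U=V=|y|S_J(\bar g)$ when $F$ is $\pm\cos(yS_J(g))$ or $\pm\sin(yS_J(g))$. Removing one block at a time, as in [10], and using (2.2), we obtain
$$|Ee^{iy\Sigma}-Ee^{iy\Sigma^*}|\le Cy^2n\ell^{-2}\nu_m(I\times I).$$
Take a smooth $\psi$ with $1_{[-1/4,1/4]}\le\psi\le1_{[-1/2,1/2]}$. By Fourier inversion,
$$P(|\Sigma|>t/2)\le1-E\psi(\Sigma/t)\le P(|\Sigma^*|>t/4)+Cn(\ell t)^{-2}\nu_m(I\times I).$$
Apply Lemma 2.3 to $\Sigma^*$, noting that $|S_J(g)|\le N_J(I)+2Lm\ell$. □

It remains to control large counts. We show that they are rare near points where the local variance is small at every scale. The proof distinguishes one large block from many moderate ones, an idea that goes back to Hoffmann-Jørgensen [6].

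**Lemma 3.3.** Let $1/n\le h\le1$ and $A\le s\le n^2$, and let $G\subset[0,1]$ be a Borel set. Let $\phi$ be positive, concave and nondecreasing on $(0,\infty)$, with $\phi(1)\ge1$ and
$$v(x,\lambda)\le\phi(\lambda)\le s\lambda\qquad(x\in G,\ \lambda\ge h).$$
Put $\Gamma=\sup_{h\le\lambda\le1}\phi(\lambda)^{a-2}/\lambda$. If $\ell\ge h$, $m\le n^2$ and $t\ge\max(sA^{-1/4},2Am\ell)$, then
$$\int_GE\big[N_m(I_{x,\ell});\,N_m(I_{x,\ell})\ge3t\big]\,dx\le CA^c\,\ell m\,t^{2-2a}\,\Gamma.\tag{3.1}$$

**Proof.** *Step 1: heavy intervals.* Let $\mathcal D$ be the family of half-open dyadic intervals $Q$ with $|Q|\ge h$ that are at distance at most $|Q|$ from some point of $G$. It contains the parent of each of its members. Call $Q\in\mathcal D$ $(J,t)$-heavy if
$$N_J(Q)\ge\max(t,\,A|J||Q|).$$
Let $M_J(t)$ be the number of $i\in J$ for which $X_i$ lies in a $(J,t)$-heavy interval.

For $x\in G$, the interval $I_{x,\ell}$ is covered by at most three members of $\mathcal D$ that have a common length in $[\ell,2\ell)$ and lie in $I_{x,3\ell}$. If $N_m(I_{x,\ell})\ge3t$, the fullest of them is heavy and holds at least a third of this count. So the left side of (3.1) is at most $18\ell\,EM_m(t)$.

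Fix an integer $k\ge10$ with $\varepsilon(k/3-1)\ge4a+1$, and let $R=\lceil A^{1/k}\rceil$. A block $J$ with $|J|\ge R$ is cut into $R$ consecutive blocks $J'$, its children, whose lengths differ by at most one. We shall prove that, for $R\le|J|\le n^2$ and all $t\ge sA^{-1/3}$,
$$EM_J(t)\le8k\sum_{J'}EM_{J'}\Big(\frac t{8k}\Big)+CA^c|J|\,t^{2-2a}\Gamma.\tag{3.2}$$

This suffices. After a number of generations that is bounded in terms of $\varepsilon$ and $k$, all blocks are shorter than $R$. A threshold that starts at $sA^{-1/4}$ or more stays above $sA^{-1/3}>R$, so these last blocks have no heavy intervals. Iterating (3.2) thus gives $EM_m(t)\le CA^cmt^{2-2a}\Gamma$.

*Step 2: two cases.* From now on write $m=|J|$. Let $Q$ be a maximal $(J,t)$-heavy interval, and put $w=|Q|$ and $T=Amw$. The parent of $Q$ is not heavy, so
$$T\le N_J(Q)<2T,\qquad t/2<T\le m .$$

Suppose first that some child has $N_{J'}(Q)\ge N_J(Q)/(8k)$. Since $|J'|\le2m/R\le m/(8k)$, the interval $Q$ is $(J',t/(8k))$-heavy. Maximal intervals are disjoint, so those of this kind contribute at most the first term of (3.2).

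Otherwise the following event $\mathcal E_Q$ occurs: $N_J(Q)\ge T$, and at least $4k$ children have $N_{J'}(Q)\ge T/(2R)$. Indeed, the children below this level hold less than half of $N_J(Q)$. It is enough to prove, for each dyadic $w\ge h$ with $t/2<T\le m$, that
$$\sum_{Q\in\mathcal D,\ |Q|=w}P(\mathcal E_Q)\le CA^c\,m\,T^{1-2a}\Gamma.\tag{3.3}$$
Multiplying by $2T$ and summing over $w$ then gives the second term of (3.2).

The sum in (3.3) has $O(n)$ terms. Also $mT^{1-2a}\Gamma\ge n^{-4a}$, because $\Gamma\ge\phi(1)^{a-2}\ge1/s$. Contributions $O(n^{-4a-1})$ to $P(\mathcal E_Q)$ are therefore negligible.

*Step 3: proof of (3.3).* Put $y=A^{-1/2}T^2/m=A^{1/2}Tw$. We have $EN_J(Q)\le T/2$. If $y\ge1$, Lemma 2.1 gives $P(\mathcal E_Q)\le4\exp(-A^{1/2}/8)$, which is negligible.

Let $y<1$. Since $\phi(w)\le sw\le y$, there is $\lambda\in[w,1]$ with $\phi(\lambda)=y$. Let $D\supset Q$ be the dyadic interval with $\lambda/2<|D|\le\lambda$. Let $Q^-$ and $Q^+$ be the left and right neighbours of $Q$ of length $w$. For an interval $I$, let $e_I(u)=|I\cap(-\infty,u)|/|I|$, and put
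$$g_-=e_{Q^-}-e_D,\qquad g_+=e_D-e_{Q^+},\qquad \tau=T/(16R).$$

Then $g_-+g_+\ge1_Q$, and its expected sum over a child is at most $4Lwm/R\le T/(4R)$. A child with $N_{J'}(Q)\ge T/(2R)$ therefore has $S_{J'}(g_-)\ge2\tau$ or $S_{J'}(g_+)\ge2\tau$. On $\mathcal E_Q$ there are thus a sign and $k$ children $J_1,\dots,J_k$ of the same parity such that
$$\prod_{j\le k}\theta_j=1,\qquad\text{where }\ \theta_j=\min\{1,(S_{J_j}(g_\pm)/\tau-1)_+\}.$$
There are at most $2R^k\le CA$ choices of the sign and the children. Fix one.

Let $x\in G$ be at distance at most $w$ from $Q$. Passing from $Q^\pm$ to $Q$, and then through the ancestors of $Q$ up to $D$, writes $g_\pm$ as a sum of $O(\log n)$ functions. Each belongs to $3\mathcal B(x,3w')$ for some $w'\in[w,\lambda]$. By concavity, $\phi(3w')\le3y$. Chebyshev's inequality gives
$$E\theta_j\le C(\log n)^2\,\frac{my}{R\tau^2}\le C(\log n)^2RA^{-1/2}\le A^{-1/3}.$$

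Now apply Lemma 2.2 with $U=S(e_{Q^\pm})$ and $V=S(e_D)$, the sums being over $J_1\cup\dots\cup J_{j-1}$. Let $U',V'$ be the same sums over $J_j$. For $g_-$ take $F=\tau\theta_1\cdots\theta_{j-1}$ and $F'=\tau\theta_j$, and for $g_+$ take their negatives. The monotonicity conditions hold because each $\theta_i\in[0,1]$ is a nondecreasing $(1/\tau)$-Lipschitz function of $S_{J_i}(g_\pm)$. With $\nu=\nu_{\lfloor m/R\rfloor}$, induction on $j$ and (2.2) give
$$E\prod_{j\le k}\theta_j\le A^{-k/3}+\frac m{\tau^2}\left[\frac{2\nu(Q^\pm\times D)}{w|D|}+\frac{\nu(D\times D)}{|D|^2}\right].$$

The first term is negligible, even after multiplication by $CA$. As $Q$ varies, the rectangles $Q^\pm\times D$ are disjoint and each $D$ occurs at most $|D|/w$ times. By (2.1), the sum of the second term over $Q$ is at most
$$\frac{3m\,\nu(\mathbb R^2)}{\tau^2w|D|}\le CA^c\,\frac{m^{2-a}}{T^2w\lambda}.$$
Substituting $1/w=Am/T$ and $m^{2-a}=A^{(a-2)/2}T^{4-2a}\phi(\lambda)^{a-2}$ gives (3.3). □

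## 4. Main results

In the next two lemmas, **A1** and **A2** hold with $a>3/2$, and $1/n\le h\le1$. Define $\kappa$ by
$$\kappa=a\quad(a\le3),\qquad \frac1\kappa=\max\Big\{\frac1{2a-2},\frac4a-1\Big\}\quad(a>3).$$
Let $d(a,\infty)$ be the value of (1.1) at $1/p=0$. For $x\in[0,1]$, put
$$\sigma(x)=\sup_{\ell\ge h}\frac{v(x,\ell)}{\ell},\qquad \rho(s)=s^{-\kappa}h^{-(3-a)_+},\qquad s_*=h^{1-d(a,\infty)}.$$
Then $\sigma\le1/h$ and $\rho(s_*)=h^{\min(1,\,2a-3)}$. The function $\sigma$ is lower semicontinuous. It measures how far the local variance exceeds its order under independence.

**Lemma 4.1.** The following statements hold.

(i) $|\{\sigma>s\}|\preceq\rho(s)$ for $s\ge1$.

(ii) $\sup\sigma\preceq s_*$.

(iii) For $A\le s\le n^2$ and $G=\{\sigma\le s\}$, Lemma 3.3 applies with a function $\phi$ for which $s^{2-2a}\Gamma\le A^c\rho(s)$.

**Proof.** Let $A\le s\le2n$ and $G=\{s/2<\sigma\le s\}$, and let $\phi$ be as in Lemma 3.3. We first show that
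$$|G|\le CA^cs^{2-2a}\Gamma.\tag{4.1}$$

Each $x\in G$ has $v(x,\ell)>s\ell/2$ for some $\ell\in[h,2/s)$. Rounding $\ell$ up shows that $G$ is covered by the $O(\log n)$ sets
$$G_\ell=\{x\in G:v(x,\ell)>s\ell/16\},\qquad \ell=2^jh\le4/s,\quad j\ge0 .$$
Take $t=sA^{-1/4}$ and $m=\lfloor t/(2A\ell)\rfloor\in[1,n^2]$, and write $N=N_m(I_{x,\ell})$. Then
$$4m^{-1}E[N^2;N<3t]\le24L\ell t\le s\ell/32.$$
Applying (3.1) at the levels $2^jt$ and using $a>3/2$, we also get
$$\int_GE[N^2;N\ge3t]\,dx\le CA^c\ell mt^{3-2a}\Gamma .$$
Integrating Lemma 3.1 over $G_\ell$ and using (2.1) now gives
$$|G_\ell|\le CA^cs^{2-2a}\big(\Gamma+(s\ell)^{a-2}/\ell\big).$$
If $G_\ell$ is not empty, then $s\ell/16\le\phi(\ell)\le s\ell$, so $(s\ell)^{a-2}/\ell\le C\Gamma$. This proves (4.1).

Next, suppose that $v(x,\ell)=s\ell$ with $x\in[0,1]$, $\ell\ge h$ and $s\ge16$. For $x'\in I_{x,\ell}$ we have $\frac12\mathcal B(x,\ell)\subset\mathcal B(x',2\ell)$, so $\sigma\ge s/8$ on $I_{x,\ell}\cap[0,1]$. Since $\ell\le1$, it follows that
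$$\ell\le|\{\sigma>s/16\}|.\tag{4.2}$$

For $a\le3$, take $\phi(\lambda)=s\lambda$. Then $s^{2-2a}\Gamma=\rho(s)$, which is (iii). Summing (4.1) over dyadic levels gives (i), the levels below $A$ being covered by the trivial bound 1.

For $a>3$, suppose that $v(x,\ell)\preceq\ell^{1-1/\kappa_0}$ for all $x\in[0,1]$ and $\ell\ge h$, where $\kappa_0\ge1$. By Lemma 2.1 this is true for $\kappa_0=1$. Take $\phi(\lambda)=\min(s\lambda,A\lambda^{1-1/\kappa_0})$. Considering $\lambda$ on each side of $s^{-\kappa_0}$, we find
$$s^{2-2a}\Gamma\le A^cs^{-\kappa_1},\qquad \kappa_1=\min\{2a-2,\ a+(a-3)\kappa_0\}.$$
So (4.1) gives $|\{\sigma>s\}|\preceq s^{-\kappa_1}$, and (4.2) gives $v(x,\ell)\preceq\ell^{1-1/\kappa_1}$. Starting from 1, the iterates of $\kappa_0\mapsto\kappa_1$ increase to the fixed point $\kappa$. Only $s\le n$ and $\ell\ge1/n$ matter, so both bounds hold with $\kappa$. This proves (i), and taking $\kappa_0=\kappa$ proves (iii).

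Finally, (ii) follows from $\sigma\le1/h$ when $a\le2$. When $a\geq2$, it follows from (i), (4.2) and $\rho(s_*)=h$. □

**Lemma 4.2.** Suppose also that $nh\ge s_*$. For $g\in\mathcal B(0,h)$, $u\ge1$ and $u_*=\min(u,s_*)$,
$$\mu_g(u):=\int_0^1P\big(S_n(g(\cdot-x))^2>nhu\big)\,dx\ \preceq\ \frac{u_*}{u}\,\rho(u_*).$$

**Proof.** The right side is at least $u^{-\kappa}$, and $|S_n|\le2n$. So we may assume $A^3\le u\le4n^2$. Fix an integer $k\ge2\kappa/\varepsilon$, and put
$$t=\sqrt{nhu},\qquad s=\min(u/A,\,As_*),\qquad G=\{\sigma\le s\},\qquad m=\Big\lfloor\frac t{48kAh}\Big\rfloor\ge1 .$$
Then $s\le\sqrt{us_*}\le t$. By Lemma 4.1, the set $[0,1]\setminus G$ is empty if $s=As_*$, and otherwise has measure at most $A^c\rho(u)\le A^c(u_*/u)\rho(u_*)$.

For $x\in G$, apply Lemma 3.2 with $\ell=h$. Its middle term is at most $A^{-k}\le Cu^{-\kappa}$. Integrate its first term over $G$ by Lemma 3.3 at the level $t/(24k)$, and its last term by (2.1). Since $nh=t^2/u$ and $t\ge s$, these two terms contribute at most
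$$\frac{CA^c}{u}\big(t^{3-2a}\Gamma+t^{1-a}h^{a-3}\big)\le CA^c\,\frac su\big(\rho(s)+s^{-a}h^{a-3}\big).$$
For $a\le3$ we have $s^{-a}h^{a-3}=\rho(s)$. For $a>3$ we have $s^{-a}h^{a-3}\le A^c\rho(s)$, because $s\le Ah^{-1/\kappa}$ and $0\le\kappa-a\le(a-3)\kappa$. Finally, $s$ is within a factor $A$ of $u_*$. □

**Theorem 4.1.** Assume **A1**–**A3** with $a>0$. If $1\le p<\infty$ and $n^{-1/d(a,\infty)}\le h\le1$, then
$$E\|\hat f_n-E\hat f_n\|_p^2\preceq\frac1{nh^{d(a,p)}}.$$

**Proof.** Put $W=nh(\hat f_n-E\hat f_n)^2\le Cn^2$. We must show that $E\|W\|_{p/2}\preceq h^{1-d(a,p)}$. We begin with
$$E\|W\|_\infty\preceq s_*=h^{1-d(a,\infty)}.\tag{4.3}$$

Let $\Sigma_j(x)=S_n(K^{(j)}((x-\cdot)/h))$, so that $W=\Sigma_0^2/(nh)$. For $|x-x'|\le h/A$, Taylor's formula of order $r=\lceil2/\varepsilon\rceil$ gives
$$|\Sigma_0(x)|\le e\max_{j<r}|\Sigma_j(x')|+C/n.$$
So if $\|W\|_\infty>u\ge1$, then $\max_{j<r}\Sigma_j^2>nhu/16$ on a subset of $[0,1]$ of measure at least $h/A$. Each $K^{(j)}(-\cdot/h)$ is a constant multiple of a member of $\mathcal B(0,h)$. Hence
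$$P(\|W\|_\infty>u)\le CAh^{-1}\sup_g\mu_g(u/C).$$
For $a\le2$, Lemma 2.1 gives $\mu_g(u)\le4e^{-hu/2}$. For $a>2$, Lemma 4.2 gives $\mu_g(u)\preceq hs_*/u$ when $u\ge s_*$. In both cases, integration over $u$ gives (4.3). This settles the case $a\le3/2$.

Let $a>3/2$ and $q=\max(p/2,\kappa)$. Integrating Lemma 4.2 over $u$ gives
$$E\|W1\{W\le s_*\}\|_q^q\preceq s_*^q\rho(s_*),\qquad E\|W1\{W>s_*\}\|_1\preceq s_*\rho(s_*).$$
For the second part of $W$, use $\|\cdot\|_q\le\|\cdot\|_1^{1/q}\|\cdot\|_\infty^{1-1/q}$, Hölder's inequality and (4.3). Together these give
$$E\|W\|_{p/2}\le E\|W\|_q\preceq s_*\rho(s_*)^{1/q}.$$
By (1.1), $d(a,\infty)-\min(1,2a-3)/q=d(a,p)$. So the last bound equals $h^{1-d(a,p)}$. □

**Theorem 4.2.** Let $a,B,L>0$, $1\le p<\infty$ and $\beta>1/p$. Then
$$\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac{2\beta}{2\beta+d(a,p)}.$$
This exponent is attained by $\hat f_n$ with $h=n^{-1/(2\beta+d(a,p))}$, for any kernel that satisfies **A3** and has vanishing moments of orders $1,\dots,l$.

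**Proof.** Taylor's formula and Minkowski's inequality give $\|E\hat f_n-f\|_p\le Ch^\beta$. Since $d(a,p)\ge d(a,\infty)-2/p$ and $\beta>1/p$, Theorem 4.1 applies to this bandwidth. This proves the upper bound.

For the lower bound, we match each entry of (1.1).

- The entry 1 is the classical bound for independent samples [2, 13].
- For $a>3/2$, Theorem 5.1 below gives $3/a$ as $\gamma\uparrow1$. As $\gamma\downarrow\max(0,4-2a)$, it gives $2-(4a-6)/p$ for $a\le2$ and $4/a-2/p$ for $a\ge2$.
- Theorem 5.2 gives the last entry for $a\ge3$. For $2\le a\le3$, that entry is smaller than $4/a-2/p$.
- For $a\le3/2$, the class contains those with any exponent $a'>3/2$, and we let $a'\downarrow3/2$. □

Reading off (1.1) gives the answer to our question.

**Corollary 4.1.** Under the conditions of Theorem 4.2, $d(a,p)=\min\{2,\max(1,3/a)\}$ for all $p\le3$. For general $p$, the minimax exponent is that of independent samples if and only if
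$$a\ \ge\ \begin{cases}3,&1\le p\le6,\\ 4p/(p+2),&6\le p\le5+\sqrt{17},\\ 1+p/4,&p\ge5+\sqrt{17}.\end{cases}$$

## 5. Some examples

We now construct the sequences that give the lower bounds. As usual in a minimax argument, they depend on $n$. Throughout, $\beta>1/p$, $\Lambda=\log n$, and "med" denotes the median of three numbers.

Fix a smooth, compactly supported density $f_0$ that equals a constant $b>0$ on $[0,1]$ and meets the conditions on $f$ with $L/2$ in place of $L$. A wide enough dilation of a flat-topped bump will do. A smooth density $f_0+\psi$ then meets the conditions on $f$, for large $n$, if $\psi$ is supported in $[0,1]$ and
$$\|\psi\|_\infty=o(1),\qquad\|\psi^{(j)}\|_p=o(h^{\beta-j})\quad(j=l,\,l+1).\tag{5.1}$$

We use the Gaussian interpolation formula; see Joag-Dev, Perlman and Pitt [8]. For jointly Gaussian vectors $Y,Y'$ and smooth $F,F'$ with bounded derivatives,
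$$Cov(F(Y),F'(Y'))=\sum_{k,k'}Cov(Y_k,Y'_{k'})\int_0^1E_z[\partial_kF(Y)\,\partial_{k'}F'(Y')]\,dz.\tag{5.2}$$
Under $E_z$ the two marginal laws are unchanged and the cross-covariances are multiplied by $z$. The resulting bounds extend to Lipschitz functions by smoothing. If all cross-covariances are nonpositive, bounded nondecreasing functions of $Y$ and of $Y'$ have nonpositive covariance [8].

**Lemma 5.1.** Let $\{\mathbf Y_i\}$ be a stationary Gaussian sequence of vectors, all covariances between different times being nonpositive. Let $\Xi_i(u)=\Xi(u,\mathbf Y_i)$ be nondecreasing in $\mathbf Y_i$, smooth in $u$ and zero outside $(0,1)$, with $\Xi_i'\le1$. Given $\{\mathbf Y_i\}$, draw the $X_i$ independently with densities $f_0-b\,\Xi_i'$. Then $\{X_i\}$ is strictly stationary and NA, and for $i\ne j$,
$$Cov(X_i,X_j)=b^2\,Cov\Big(\int\Xi_i,\int\Xi_j\Big).$$

**Proof.** The conditional probability of $\{X_i>u\}$ is $\int_u^\infty f_0+b\,\Xi_i(u)$, which is nondecreasing in $\mathbf Y_i$. So the conditional expectation of a nondecreasing function of $(X_i)_{i\in J}$ is a nondecreasing function of $(\mathbf Y_i)_{i\in J}$. Conditional independence and the Gaussian result above give negative association. The covariance formula holds because the conditional mean of $X_i$ is a constant plus $b\int\Xi_i$. □

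**Lemma 5.2.** Let $\psi_1,\dots,\psi_N$ have disjoint supports in $[0,1]$ and equal $L^p$ norms. Suppose that, for each $\omega\in\{0,1\}^N$, the class $\mathcal P$ contains a sequence with density $f_\omega=f_0+\sum\omega_j\psi_j$. Suppose also that changing one coordinate of $\omega$ changes the law of the sample by at most $1/2$ in total variation. Then $\mathcal R_n\ge\|\sum\psi_j\|_p^2/64$.

**Proof.** Given an estimator $T$, let $f_{\hat\omega}$ be a nearest hypothesis, and let $\Delta$ be the fraction of coordinates where $\hat\omega$ and $\omega$ differ. Then
$$\|T-f_\omega\|_p\ge\tfrac12\Delta^{1/p}\Big\|\sum\psi_j\Big\|_p\ge\tfrac12\Delta\Big\|\sum\psi_j\Big\|_p.$$
Assouad's lemma [13, Theorem 2.12] gives $\max_\omega E_\omega\Delta\ge1/4$. □

**Example 5.1.** This sequence carries a large variance from coarse scales to fine ones, along a Cantor set of dimension $\gamma$. Let $a>3/2$, $0<\gamma<1$ and $\gamma\ge4-2a$. Put
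$$r=2^{-1/\gamma},\qquad d_0=\frac{4-\gamma}a\le2,\qquad d=d_0-\frac{2(1-\gamma)}p.$$
Choose an integer $M$ with $h=r^M\asymp n^{-1/(2\beta+d)}$, and let $\alpha=h^{1-d_0/2}/\Lambda$.

Build a binary tree of intervals with root $[0,1]$ and depth $M$. The children of $I$ are the two halves of the concentric interval of length $2r|I|$. Fix a smooth $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac12-r,\frac12+r]$. Let $\chi_I$ be its affine copy on $I$. At each point, at most one $\chi_I'$ is nonzero.

Let $m_k$ be the least of $1,2,4,\dots$ that is at least $(\alpha\Lambda/r^k)^2$. Put $c_k(j)=(m_k-|j|)_+/m_k^2$ and $c_{-1}(j)=1\{j=0\}$. The Fourier transform of $c_k$ is $|m_k^{-1}\sum_{0\le j<m_k}e^{ijy}|^2$. It is nonincreasing in $k$ because each $m_k$ divides the next. Hence $c_{k-1}-c_k$ is a covariance function.

For each $I$ of depth $k$, take centered stationary Gaussian sequences $U^I$ and $V^I$ with covariances $c_{k-1}-c_k$ and $c_k$, all independent. Realize $V^I$ as a moving average of $m_k$ independent standard normal innovations. Put
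$$Y^I=V^I+\sum_{I'\supseteq I}U^{I'}.$$
Each $Y^I$ is a standard white noise. If $I\neq I'$ and the smallest tree interval containing both has depth $k$, then
$$Cov(Y_i^I,Y_{i+j}^{I'})=-c_k(j)\le0\qquad(j\ne0).\tag{5.3}$$

Let $I^*$ be the parent of $I$ and let $\delta_I=|I|/\|\chi'\|_\infty$. Starting from $\eta^{I^*}_i=0$ at the root, define
$$\eta_i^I=\operatorname{med}\big(\eta_i^{I^*}-\delta_I,\ \alpha Y_i^I,\ \eta_i^{I^*}+\delta_I\big),\qquad \Xi_i=\sum_I\chi_I\,(\eta_i^I-\eta_i^{I^*}).$$
Then $|\Xi_i'|\le1$. The coefficient of $\eta_i^I$ in $\Xi_i$ is $\chi_I$ minus the bumps of the children of $I$, which is nonnegative. Each $\eta_i^I$ is nondecreasing in $\mathbf Y_i=(Y_i^{I'})_{I'}$. So Lemma 5.1 applies.

**Theorem 5.1.** With $a$, $\gamma$ and $d$ as in Example 5.1, and for large $n$,
$$\mathcal R_n\ge C^{-1}n^{-2\beta/(2\beta+d)}(\log n)^{-2}.$$

**Proof.** Index $\omega$ by the $2^M=h^{-\gamma}$ leaves. When $\omega_I=1$, add $\delta=1/(2\sqrt n)$ to every innovation of $V^I$. This adds $\delta$ to $Y^I$ and leaves all Gaussian covariances unchanged, so **A1** can fail only through the density bound.

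*Covariances.* The function $\int\Xi_i$ is Lipschitz in $Y_i^I$ with constant $\alpha\int\chi_I\le\alpha|I|$. The tree intervals inside one of depth $k$ have total length at most $r^k/(1-2r)$. For $j\ge1$, we have $c_k(j)=0$ if $m_k=1$. Otherwise $c_k(j)\le m_k^{a-1}j^{-a}$ and $m_k\le2(\alpha\Lambda/r^k)^2$. By (5.2) and (5.3),
$$|Cov(X_1,X_{1+j})|\le C\alpha^2\sum_{k\le M}2^kr^{2k}c_k(j)\le Cj^{-a}\alpha^{2a}\Lambda^{2a-2}\sum_{k\le M}r^{k(4-\gamma-2a)}.$$
The last sum is at most $(M+1)h^{4-\gamma-2a}$, so the bound is $Cj^{-a}/\Lambda$. Thus **A2** holds for large $n$.

*Densities.* Without shifts, each $\eta_i^I$ has mean zero by symmetry. A shift at the leaf $I$ changes only $\eta^I_i$, and raises it by an amount in $[0,\alpha\delta]$.

At depth $k\ge1$, the unshifted difference $\alpha(Y_i^I-Y_i^{I^*})$ has variance $2\alpha^2/m_{k-1}\le C\delta_I^2/\Lambda^2$. At the root, $\alpha Y_i^I$ obeys the same variance bound. So, with probability tending to 1, all these variables along a given branch are at most $\delta_I/2$ in absolute value. Moreover,
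$$\alpha\delta\asymp h^{1+\beta-(1-\gamma)/p}/\Lambda=o(h).$$
On that event the increase is therefore exactly $\alpha\delta$. The marginal density is thus $f_0+\sum\omega_I\psi_I$, where $\psi_I=-b\vartheta\chi_I'$ and $\vartheta\asymp\alpha\delta$. The leaves have total length $h^{1-\gamma}$. Hence (5.1) holds, and $\|\sum\psi_I\|_p\asymp h^\beta/\Lambda$.

*Testing.* We have $m_M\le2h^{-d_0}\le n$, so the sample depends on at most $2n$ innovations of each leaf. Neighbouring hypotheses therefore have Kullback divergence at most $n\delta^2=1/4$. Pinsker's inequality and Lemma 5.2 finish the proof. □

**Example 5.2.** This sequence puts rare clusters of observations in a single short interval. Let $a\ge3$, and put
$$d=1+\frac1{2a-2}-\frac2p,\qquad h=n^{-1/(2\beta+d)},\qquad m=\lfloor h^{-1/(a-1)}\rfloor,\qquad w=m^{-1/2}.$$

Let $Y$ and $Y'$ be jointly Gaussian standard white noises with
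$$Cov(Y_i,Y_j')=-(9m)^{-1}1\{|i-j|\le4m\}.$$
They exist because $(8m+1)/(9m)\le1$. Let the $\xi_t$ be independent $N(0,2)$ variables, independent of $(Y,Y')$, and put
$$Z_t=\xi_t+w\sum_{j=t}^{t+m-1}Y_j',\qquad Z_i^*=\max_{i-m<t\le i}Z_t.$$
Choose $z$ with $P(Z_t>z)=q$, where $q=hw$. Then $z\asymp\sqrt\Lambda$. With $\langle y\rangle=\operatorname{med}(-\Lambda,y,\Lambda)$, define
$$\zeta_i=\Big\langle Y_i+\frac w{14}\operatorname{med}(0,Z_i^*-z,1)\Big\rangle-\langle Y_i\rangle\in\Big[0,\frac w{14}\Big].$$
Its mean $\bar\zeta$ is at most $wmq/14=h/14$.

Let $\Psi$ rise from 0 to 1 on $[\frac12-w,\frac12]$ and return to 0 on $[\frac12,\frac12+h]$, by rescaled copies of a fixed smooth monotone step. Fix a smooth $\chi\ge0$ supported in $(0,1)$ and equal to 1 on $[\frac14,\frac34]$. Put
$$\Xi_i=\Lambda^{-2}\big[\chi\,\langle Y_i\rangle+\Psi\,(\zeta_i-\bar\zeta)\big].$$
For large $n$, we have $\Xi_i'\le C\Lambda^{-2}(\Lambda+1+\bar\zeta/h)\le1$.

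Let $\mathbf Y_i$ consist of $Y_i$ and the variables $Y_i^t=Y_i+wZ_t/14$ for $i-m<t\le i$. Then $\Xi_i$ is nondecreasing in $\mathbf Y_i$, because $\Psi\le\chi$ and
$$\langle Y_i\rangle+\zeta_i=\big\langle\operatorname{med}\big(Y_i,\ \max_tY_i^t-wz/14,\ Y_i+w/14\big)\big\rangle .$$
Also $-w/9\le Cov(Y_i,Z_t)\le0$, with equality on the left when $|i-t|\le2m$. For $i\neq j$, the only covariances that could be positive are those of $Y_i^t$ and $Y_j^{t'}$ with $|t-t'|<m$. These are at most $w^2(3/196-2/126)<0$. So Lemma 5.1 applies.

**Theorem 5.2.** With $a$ and $d$ as in Example 5.2, and for large $n$,
$$\mathcal R_n\ge C^{-1}n^{-2\beta/(2\beta+d)}(\log n)^{-8}.$$

**Proof.** The sequence above has density $f_0$. For the alternative, add $\delta=h^{\beta-1/p}\Lambda^{-2}$ to every $Z_t$, keeping $z$ and $\bar\zeta$ fixed. Lemma 5.1 still applies. Since $\delta z\to0$, we have $P(Z_t+\delta>z)\le2q$.

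*Covariances.* Under either hypothesis, $P(Z_j^*>z)\le2mq=2h/w$, so $Var\,\zeta_j\le Cwh$. The partial derivatives of $\zeta_j$ in the $Z_t$ have absolute sum at most $w1\{Z_j^*>z\}$. So (5.2) gives $|Cov(\langle Y_i\rangle,\zeta_j)|\le Cwh$ for $i\ne j$. The $Y_i$ are independent and $\int\Psi\le2w$. Hence
$$|Cov(X_i,X_j)|\le C\Lambda^{-4}w^2h\le C\Lambda^{-4}m^{-a}.$$
This covariance vanishes for $|i-j|>6m$, so **A2** holds for large $n$.

*Densities.* The shift raises $\zeta_i$ by an amount in $[0,w\delta/14]$. In terms of the unshifted variables, this amount is zero unless $Z_i^*>z-\delta$. It equals $w\delta/14$ on the event
$$\{z<Z_i^*\le z+1/2,\ |Y_i|\le\Lambda-1\}.$$

This event has probability $(1+o(1))mq$. Indeed, for $t\ne t'$ we have $Var(Z_t+Z_{t'})\le8$, so
$$P(Z_t>z,\ Z_{t'}>z)\le e^{-z^2/4}=q^{3/2+o(1)}=o(q/m),$$
since $q\le m^{-5/2}$. Bonferroni's inequality gives $P(Z_i^*>z)\sim mq$, while $P(Z_i^*>z+1/2)$ and $P(|Y_i|>\Lambda-1)$ are $o(mq)$.

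The mean of $\zeta_i$ therefore rises by $\vartheta\asymp h\delta$. The alternative density is $f_0+\psi$ with $\psi=-b\Lambda^{-2}\vartheta\Psi'$. Since $w\ge h$, condition (5.1) holds and $\|\psi\|_p\asymp h^\beta\Lambda^{-4}$.

*Testing.* Under both hypotheses, the sample is drawn by the same rule from $Y$ and at most $2n$ of the variables $\max(Z_t,z)$. Given $(Y,Y')$, these are independent censored normal variables.

Consider a shift $u\in[0,\delta]$, and let $\mathcal A=\{Z_t+u>z\}$. Conditionally on $(Y,Y')$, the Fisher information about $u$ in $\max(Z_t+u,z)$ is
$$\mathcal I(u)=\frac14\Big(E[\xi_t^2;\mathcal A]+\frac{E[\xi_t;\mathcal A]^2}{1-P(\mathcal A)}\Big)\le\frac12E[\xi_t^2;\mathcal A].$$
If $P(\mathcal A)\le1/2$, the inequality follows from Cauchy–Schwarz. Otherwise $E[\xi_t^2;\mathcal A]\ge1$, while $\mathcal I(u)$ is at most the uncensored information $1/2$. Averaging over $(Y,Y')$ and splitting at $|\xi_t|=\Lambda$ gives $E\,\mathcal I(u)\le C\Lambda^2q$.

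The squared Hellinger distance is at most $\frac\delta4\int_0^\delta\mathcal I(u)\,du$ for one variable, and it is subadditive over independent variables. For the two samples it is therefore at most $Cn\delta^2\Lambda^2q=O(\Lambda^{-2})$. Lemma 5.2 with $N=1$ finishes the proof. □
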